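\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Gaussian Correlation Inequality with a Noise Margin for Feedback Control of Switched Linear Systems with Convex Temporal Logic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove a Gaussian correlation inequality for feedback control. We consider any number of switched linear subsystems with known switching times. They have separate states and separate inputs in compact convex sets, and are driven by one Brownian motion, whose past the controller observes. Each has a \textit{metric temporal logic} (MTL) specification that is a conjunction of ``always'' formulas with linear state and input predicates. For symmetric subsystems and any $\beta>1$, the optimal probability of meeting all specifications is at least the product of the individual optimal probabilities, each computed with the noise variance multiplied by $\beta$ and raised to the power $\beta/(\beta-1)$. Without symmetry, each individual probability $p$ is replaced by $\max(2p-1,0)$. The constants do not depend on the number of subsystems, their dimensions, the horizon or the noise correlations. It follows that one unconstrained actuator in the noise channel can enforce all symmetric specifications almost surely, with an optimal effort at most the sum of the individual optimal efforts at doubled variance. We also show that the exact product inequality, which holds without inputs by Royen's theorem, is false under feedback. We illustrate the bounds on frequency regulation under correlated wind.
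\end{abstract}

\section{Introduction}

A large control system is usually certified one part at a time. The parts often share a source of randomness, as when the same wind acts on many areas of a power grid. Their failures are then dependent, and one has to determine what the separate certificates imply for the whole system.

Xu and Zhang \cite{XZ} meet this question when synthesizing controllers for switched stochastic systems with MTL specifications. Their proof multiplies the probabilities of several dependent events. Their inputs are feedforward, so these events are symmetric convex sets of noise paths, and the multiplication is justified by Royen's Gaussian correlation inequality \cite{Royen}: for a centered Gaussian measure $\gamma$ and symmetric convex sets $K_i$,
\begin{equation}
\gamma(K_1\cap\dots\cap K_k)\ge\gamma(K_1)\cdots\gamma(K_k).
\label{gci}
\end{equation}
Under feedback this argument is unavailable. Optimal controllers are in general nonlinear, and the noise paths on which they succeed need not form a convex set. Boole's inequality still applies, but it gives nothing once the individual risks sum to one.

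In this paper, we show that (\ref{gci}) fails under feedback and that it holds again after a fixed loss. We work with $k$ dynamically decoupled switched linear subsystems, known switching times, separate inputs in compact convex sets, and the MTL fragment of \cite{XZ}. The joint controller observes the common noise. Let $p_\beta$ denote the optimal satisfaction probability when the noise variance is multiplied by $\beta$. For symmetric subsystems, Theorem \ref{th_prod} gives
\begin{equation}
p_1(\varphi^1\wedge\dots\wedge\varphi^k)\ge\prod_{i=1}^k p_\beta(\varphi^i)^{\beta/(\beta-1)}
\label{main}
\end{equation}
for every $\beta>1$ and every $k$. It also covers nonsymmetric subsystems, with $\max(2p_\beta-1,0)$ in place of $p_\beta$.

Theorem \ref{th_effort} converts (\ref{main}) into an additive bound on the effort of a shared, unconstrained actuator that acts through the noise channel and enforces all specifications almost surely. Theorem \ref{th_counter} gives two symmetric subsystems with $p_1(\varphi^1\wedge\varphi^2)<p_1(\varphi^1)p_1(\varphi^2)$.

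The bounds are evaluated by solving one control problem per subsystem. They guarantee that a joint controller exists. We do not claim an efficient algorithm for computing it.

\section{Related Works}

Feedback synthesis for diffusions with dense-time specifications has been approached by Markov chain approximation \cite{FT} and by tightening the predicates \cite{Ma}. Compositional methods are surveyed in \cite{Survey}, and joint chance constraints are commonly split by Boole's inequality \cite{OW}. For linear systems with convex constraints, the optimal satisfaction probability is log-concave in the state \cite{VO}, a consequence of Pr\'ekopa's theorem \cite{Prekopa} that we also use. The relation between logarithms of probabilities and quadratic control effort is classical \cite{Fleming,BD,Lehec}.

Inequality (\ref{gci}) was known for slabs \cite{Sidak} long before \cite{Royen}. Versions with inflated variances $\beta_i$ appear in \cite{SSZ,Li}. Applied to $k$ sets, they require $\sum_i1/\beta_i\le1$, so the inflation grows with $k$. Milman \cite{Milman} gave another proof of (\ref{gci}), Nakamura and Tsuji \cite{NT} replaced symmetry by a barycenter condition, and certain Gaussian mixtures are treated in \cite{ENT,Sellke}. None of these results allows decisions to be made between the observations of the Gaussian coordinates. To our knowledge, neither (\ref{main}) nor the failure of the exact inequality under feedback was known.

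Our proof does not use (\ref{gci}), but it borrows several ideas. Centering replaces symmetry as in \cite{NT}, and maximum principles were used for Gaussian inequalities by Borell \cite{Borell}. Moving a mean by small exponential tilts is the mechanism of stochastic localization \cite{Eldan}. Reducing the noise in constrained directions recalls the random walk of \cite{LM}.

\section{Preliminaries}

\subsection{Switched Stochastic Control Systems}

Fix a horizon $T>0$ and a known mode signal $q(t)$ with finitely many switches in $[0,T]$. Let $w$ be a standard Brownian motion in $\R^d$. We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $s_+=\max(s,0)$.

\begin{definition}[Subsystem]
For $i=1,\dots,k$, \textbf{subsystem} $i$ at \textbf{variance level} $\beta>0$ is
\begin{equation}
dx^i=(A^i_{q}x^i+B^i_{q}u^i+r^i_{q})\,dt+\sqrt{\beta}\,\Sigma^i_{q}\,dw,
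\label{sys}
\end{equation}
where $q=q(t)$, the initial state $x^i_0$ is given, and $u^i(t)$ lies in a nonempty compact convex set $\mathcal V^i$.
\end{definition}

The matrices and the vectors $r^i_q$ are arbitrary. In particular, the modes may be unstable, and the noises $\Sigma^i_q\,dw$ may be degenerate and correlated in any way.

\begin{definition}[Controller]
A \textbf{controller} consists of a filtered probability space, a Brownian motion $w$ of that filtration, and progressively measurable inputs $u^i$ with values in $\mathcal V^i$.
\end{definition}

Thus a controller may use the whole past of the noise and may randomize.

\subsection{Metric Temporal Logic (MTL)}

The formula $\Box_{\mathcal I}\,\omega$ holds if the predicate $\omega$ is true at all times in $\mathcal I$. Subsystem $i$ has a specification of the form
\begin{equation}
\varphi^i=\bigwedge_{\nu}\Box_{[\tau_\nu,T]}\big(a_\nu^\top x^i+c_\nu^\top u^i\le b_\nu\big),
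\label{spec}
\end{equation}
where $\nu$ ranges over a finite set depending on $i$, and $0\le\tau_\nu<T$. This is the fragment of \cite{XZ}, with closed predicates and without their requirement that the regions be nested. We put $\varphi=\varphi^1\wedge\dots\wedge\varphi^k$.

We denote by $p_\beta(\varphi^i)$ and $p_\beta(\varphi)$ the suprema of the satisfaction probabilities over all controllers at variance level $\beta$. The number $p_\beta(\varphi^i)$ depends on subsystem $i$ only.

\begin{definition}[Symmetric Subsystem]
Subsystem $i$ is \textbf{symmetric} if $x^i_0=0$, all $r^i_q=0$, $\mathcal V^i=-\mathcal V^i$, and the set of conjuncts in (\ref{spec}) is invariant under $(a_\nu,c_\nu)\mapsto(-a_\nu,-c_\nu)$.
\end{definition}

This describes regulation within two-sided bands around a nominal trajectory.

\section{Centered Value Function}

\subsection{Centered Value of a Convex Control Problem}

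We first work in discrete time. Let $\xi$ have the standard Gaussian law $\gamma$ on $\R^n$.

\begin{definition}[Convex Problem]
A \textbf{convex problem of length $n$} consists of nonempty compact convex sets $\mathcal U_1,\dots,\mathcal U_n$ in Euclidean spaces and a function $\psi(\xi,u)\ge0$ on $\R^n\times\prod_j\mathcal U_j$. The function is continuous, jointly convex, and Lipschitz in $\xi$ uniformly in $u$. A \textbf{policy} is a Borel map $\pi$ whose component $\pi_j(\xi)\in\mathcal U_j$ depends only on $\xi_1,\dots,\xi_j$. The problem is \textbf{symmetric} if $\mathcal U_j=-\mathcal U_j$ for all $j$ and $\psi(-\xi,-u)=\psi(\xi,u)$.
\end{definition}

\begin{definition}[Centered Value]
For $\theta\in\R^n$, let
\[
Z_\psi(\theta)=\sup_\pi\E\,e^{\theta^\top\xi-\psi(\xi,\pi(\xi))}.
\]
The \textbf{centered value} is $U(\psi)=-\log\inf_\theta Z_\psi(\theta)$. A problem of length zero is a constant $\psi$, and then $U(\psi)=\psi$.
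\end{definition}

When $\psi$ is a large penalty on violations, $Z_\psi(0)$ approximates an optimal satisfaction probability. By dynamic programming and measurable selection, the supremum is attained and
\begin{equation}
Z_\psi(\theta)=\E_{\xi_1}\max_{u_1}\cdots\E_{\xi_n}\max_{u_n}e^{\theta^\top\xi-\psi(\xi,u)}.
\label{dp}
\end{equation}
The function $\log Z_\psi$ is convex, being a supremum of logarithmic Laplace transforms. Each operation in (\ref{dp}) preserves joint log-concavity in the remaining variables. For the maxima this is elementary. For the integrals it is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}.

For $L\in\R^{n\times n}$ and $m\in\R^n$, we define the convex problem
\[
\psi^{L,m}(\xi,u)=\psi(m+L\xi,u).
\]
Its policies observe the coordinates of $\xi$, whatever $L$ is. Note that
\begin{equation}
(\psi^{L,m})^{R,a}=\psi^{LR,\,m+La}.
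\label{comp}
\end{equation}

\begin{proposition}
\label{pr_basic}
Let $\psi$ be a convex problem.

(a) $2Z_\psi(0)-1\le e^{-U(\psi)}\le Z_\psi(0)$. If $\psi$ is symmetric, then $e^{-U(\psi)}=Z_\psi(0)$.

(b) $U(\psi^{L,m})$ is nonnegative and continuous in $(L,m)$. It is $O(1+\norm m)$, uniformly over bounded sets of $L$.

(c) There exist $\theta^*$ and a policy $\pi^*$ such that
\begin{equation}
d\mu(x)=e^{U(\psi)+\theta^{*\top}x-\psi(x,\pi^*(x))}\,d\gamma(x)
\label{mu}
\end{equation}
is a probability measure with mean zero and covariance $C$ satisfying $0\prec C\preceq I$.
\end{proposition}

\begin{proof}
(a) The upper bound is immediate. Let $f(\xi)=e^{-\psi(\xi,\pi(\xi))}\le1$, where $\pi$ is optimal at $\theta=0$. The function $\tilde f(\xi)=\min(f(\xi),f(-\xi))$ is even and is at least $f(\xi)+f(-\xi)-1$. Hence
\[
Z_\psi(\theta)\ge\E[\tilde f(\xi)\cosh(\theta^\top\xi)]\ge2Z_\psi(0)-1.
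\]
If $\psi$ is symmetric, then $\log Z_\psi$ is even and convex, so it is minimal at zero.

(b) Translating the Gaussian measure gives
\begin{equation}
\log Z_\psi(\theta)=\tfrac12\norm\theta^2+\log z(\theta),
\label{shift}
\end{equation}
where $z(\theta)=\sup_\pi\E\,e^{-\psi(\xi+\theta,\pi(\xi))}$. If $\psi$ is $K$-Lipschitz in $\xi$, then $\log z$ is $K$-Lipschitz. So $Z_\psi$ attains its minimum in the ball of radius $2K$.

For $\psi^{L,m}$ this radius is $2K\norm L$. The corresponding function $z$ is positive and jointly continuous in $(L,m,\theta)$, because $e^{-\psi}$ is $K$-Lipschitz in $\xi$. This proves continuity. Nonnegativity follows from $Z_{\psi^{L,m}}(0)\le1$. A constant policy $u$ and Jensen's inequality give $U(\psi^{L,m})\le\E\,\psi(m+L\xi,u)$, which proves the growth bound.

(c) The function $z$ is given by the operations in (\ref{dp}) applied to $e^{-\psi(\xi+\theta,u)}$, so $\log z$ is concave. Let $\theta^*$ minimize $Z_\psi$. Taking a supergradient of $\log z$ in (\ref{shift}), we find $\zeta$ such that, for all $\eta$,
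\[
\log Z_\psi(\theta^*+\eta)\le\log Z_\psi(\theta^*)+\zeta^\top\eta+\tfrac12\norm\eta^2.
\]
Minimality forces $\zeta=0$. Let $\pi^*$ be optimal at $\theta^*$. Then (\ref{mu}) is a probability measure, and
\[
\int e^{\eta^\top x}d\mu(x)\le\frac{Z_\psi(\theta^*+\eta)}{Z_\psi(\theta^*)}\le e^{\norm\eta^2/2}.
\]
Expansion at $\eta=0$ shows that $\mu$ has mean zero and $C\preceq I$. Since $\mu$ has a density, $C\succ0$.
\end{proof}

\subsection{Variation of the Centered Value}

We now vary the noise in two ways. The first reduces its variance in an arbitrary direction. The second reveals a small part of its first coordinate. Let $e_1$ be the first basis vector, let $g$ be a standard scalar Gaussian variable independent of $\xi$, and let
\[
R_h=\mathrm{diag}(\sqrt{1-h},1,\dots,1),\qquad0<h<1.
\]
We call a matrix \textit{causal} if it is lower triangular with positive diagonal. If $R$ is causal, composition with $\xi\mapsto a+R\xi$ is a bijection on the set of policies.

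\begin{proposition}
\label{pr_joint}
Let $\psi$ be a convex problem of length $n\ge1$.

(a) If $R$ is causal and $RR^\top\preceq I$, then
\[
U(\psi^{R,0})\ge U(\psi)+\log\det R.
\]

(b) $\E_g\,U(\psi^{R_h,\sqrt h\,ge_1})\ge U(\psi)$.

(c) Suppose that $\psi$ does not depend on $\xi_1$. Let $\psi|_v$ be the problem of length $n-1$ obtained by fixing $u_1=v$. Then $U(\psi)=\min_{v\in\mathcal U_1}U(\psi|_v)$.
\end{proposition}

\begin{proof}
(a) The density of $R\xi$ is at most $1/\det R$ times that of $\xi$. Hence $Z_{\psi^{R,0}}(R^\top\theta)\le Z_\psi(\theta)/\det R$. Take the infimum over $\theta$.

(b) In the outermost expectation of (\ref{dp}), replace $\xi_1$ by $\sqrt h\,g+\sqrt{1-h}\,\xi_1$, which has the same law. With $\psi_g=\psi^{R_h,\sqrt h\,ge_1}$, this gives
\begin{align*}
Z_\psi(\theta)&=\E_g\big[e^{\theta_1\sqrt h\,g}Z_{\psi_g}(R_h\theta)\big]\\
&\ge\E_g\,e^{\theta_1\sqrt h\,g-U(\psi_g)}\ge e^{-\E_gU(\psi_g)}.
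\end{align*}
Take the infimum over $\theta$.

(c) For $\theta=(\theta_1,\theta')$ we have $Z_\psi(\theta)=e^{\theta_1^2/2}\max_vZ_{\psi|_v}(\theta')$. The function $\log Z_{\psi|_v}(\theta')$ is continuous, concave in $v$ and convex in $\theta'$, and $\mathcal U_1$ is compact and convex. Under these conditions the minimax theorem \cite{Sion} gives $\inf_{\theta'}\max_v=\max_v\inf_{\theta'}$, which is the claim.
\end{proof}

Part (b) uses the fact that no decision precedes $\xi_1$. The next proposition gives bounds in the opposite direction.

\begin{proposition}
\label{pr_sub}
Let $C$ be as in Proposition \ref{pr_basic}(c), and let $h\downarrow0$.

(a) If $\eta$ is a unit vector and $R$ is the causal matrix with $RR^\top=I-h\eta\eta^\top$, then
\[
U(\psi^{R,0})\le U(\psi)-\tfrac h2\,\eta^\top(I-C)\eta+o(h).
\]

(b) If $\beta>1$ and $C\succeq I/\beta$, then
\[
\E_g\,U(\psi^{R_h,\sqrt{h/\beta}\,ge_1})\le U(\psi)+o(h).
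\]
\end{proposition}

\begin{proof}
Let $H(\cdot|\cdot)$ denote relative entropy. The logarithmic Laplace transform of $\mu$ is smooth, with gradient zero and Hessian $C\succ0$ at the origin. By the inverse function theorem, for small $a$ there is an exponential tilt $\mu_a$ of $\mu$ with mean $a$. Its covariance is $C_a=C+O(\norm a)$, and
\[
H(\mu_a|\mu)=\tfrac12a^\top C^{-1}a+O(\norm a^3).
\]

Let $R$ be causal, put $S=RR^\top$, and let $\gamma_{a,S}$ be the law of $x=a+R\xi$. In the problem $\psi^{R,a}$ we use the policy $\pi^*(a+R\xi)$. We change the law of $x$ to $\mu_a$ and apply Jensen's inequality. Since $R^{-1}(x-a)$ has mean zero under $\mu_a$, for every $\theta$ we get
\[
-\log Z_{\psi^{R,a}}(\theta)\le\int\psi(x,\pi^*(x))\,d\mu_a+H(\mu_a|\gamma_{a,S}).
\]
By (\ref{mu}), the right side equals
\[
U(\psi)+\theta^{*\top}a+H(\mu_a|\mu)+\int\log\frac{d\gamma}{d\gamma_{a,S}}\,d\mu_a.
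\]
Evaluating the last integral, we obtain
\begin{align}
\begin{split}
U(\psi^{R,a})\le{}&U(\psi)+\theta^{*\top}a+H(\mu_a|\mu)-\tfrac12\norm a^2\\
&+\tfrac12\log\det S+\tfrac12\mathrm{tr}\big((S^{-1}-I)C_a\big).
\end{split}
\label{upper}
\end{align}
Part (a) follows by taking $a=0$ and $S=I-h\eta\eta^\top$.

For (b), take $a=\sqrt{h/\beta}\,ge_1$ and $S=I-he_1e_1^\top$. By Proposition \ref{pr_basic}(b), the event $|g|>h^{-1/4}$ contributes $o(h)$. On its complement (\ref{upper}) applies, and the term linear in $a$ averages to zero. The expected increase of $U$ is therefore at most
\[
\tfrac h2\,e_1^\top\big(\beta^{-1}(C^{-1}-I)-(I-C)\big)e_1+o(h).
\]
An eigenvalue $c\in[1/\beta,1]$ of $C$ gives the eigenvalue $(1-c)(\frac1{\beta c}-1)\le0$ of the matrix in this expression.
\end{proof}

\subsection{Centered Value of a Conjunction}

\begin{theorem}
\label{th_disc}
Let $\psi_1,\dots,\psi_k$ be convex problems of length $n$, with the same noise $\xi$ and separate inputs $u^1,\dots,u^k$. Let $\beta_i>1$, $\kappa_i=\beta_i/(\beta_i-1)$, and
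\[
\Psi(\xi,u^1,\dots,u^k)=\sum_{i=1}^k\kappa_i\psi_i(\xi,u^i).
\]
Then
\[
U(\Psi)\le\sum_{i=1}^k\kappa_i\,U\big(\psi_i^{\sqrt{\beta_i}I,\,0}\big).
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The proof maximizes the difference of the two sides over all translations and contractions of the noise. At a maximum, no further reduction of variance can increase the difference. This forces the covariance of each subsystem to be at least $I/\beta_i$. Proposition \ref{pr_sub}(b) then applies to all subsystems at once, and the first coordinate of the noise can be eliminated.

\section{Stochastic Controller Synthesis}

We return to the subsystems (\ref{sys}) and the specifications (\ref{spec}).

\begin{theorem}
\label{th_prod}
Let $\beta_i>1$ and $\kappa_i=\beta_i/(\beta_i-1)$, and put
\[
\bar p_i=\begin{cases}
p_{\beta_i}(\varphi^i),&\text{if subsystem $i$ is symmetric},\\
(2p_{\beta_i}(\varphi^i)-1)_+,&\text{otherwise}.
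\end{cases}
\]
At variance level $1$, there is a controller under which $\varphi$ holds with probability at least $\prod_{i=1}^k\bar p_i^{\,\kappa_i}$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The inputs must be separate. For example, suppose that two specifications require the same quantity $\int_1^2u\,dt$ to be within $\epsilon$ of $w(1)$ and of $-w(1)$, respectively. With a wide input range, each can be met with probability close to one. Together they force $|w(1)|\le\epsilon$.

When the total risk is small, Boole's inequality is the better tool for bounding $p_1(\varphi)$. Theorem \ref{th_prod} is meant for many subsystems or long horizons, where the total risk exceeds one. In that regime $-\log p_1(\varphi)$ measures the effort needed to prevent every failure, as we now explain.

Suppose that an additional, unconstrained input $v(t)\in\R^d$ acts through the noise channel. That is, $\sqrt\beta\,dw$ is replaced by $\sqrt\beta\,dw+v\,dt$ in (\ref{sys}), with the same $v$ for all subsystems. Let $J_\beta(\varphi)$ be the value of the following problem, with $\inf\emptyset=\infty$:
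\begin{align}
\begin{split}
\inf_{u,v}\ &\E\int_0^T\norm{v(t)}^2dt\\
\text{subject to }&\varphi\text{ holds almost surely}.
\end{split}
\label{opt}
\end{align}
The infimum is over controllers and progressively measurable $v$. The local inputs $u^i$ are constrained but carry no cost. We define $J_\beta(\varphi^i)$ in the same way. The following is the classical logarithmic transformation \cite{Fleming,BD,Lehec}, proved here in the form we need.

\begin{proposition}
\label{pr_log}
$J_\beta(\varphi)=-2\beta\log p_\beta(\varphi)$, and likewise for each $\varphi^i$.
\end{proposition}

\begin{proof}
Take a controller with $v=0$ whose success event $G$ has $P(G)>0$, and let $Q=P(\cdot|G)$. By Girsanov's theorem for $Q\ll P$, there is a progressive $\vartheta$ such that $w-\int\vartheta\,dt$ is a Brownian motion under $Q$. Put $\vartheta_j=\vartheta1_{\{\norm\vartheta\le j\}}$. The stochastic exponential of $\int\vartheta_j^\top dw$ has $P$-mean one, so Jensen's inequality gives
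\begin{align*}
\tfrac12\E_Q\!\int\!\norm{\vartheta_j}^2dt&=\E_Q\Big[\int\!\vartheta_j^\top dw-\tfrac12\!\int\!\norm{\vartheta_j}^2dt\Big]\\
&\le H(Q|P)=-\log P(G).
\end{align*}
Let $j\to\infty$. Under $Q$, the input $v=\sqrt\beta\,\vartheta$ is feasible for (\ref{opt}). Hence $J_\beta\le-2\beta\log p_\beta$.

Conversely, let $(u,v)$ be feasible under a measure $Q$, with effort $J<\infty$. Let $v_j$ be $v$ switched off when $\int\norm v^2dt$ reaches $j$. By Girsanov's theorem, $w+\beta^{-1/2}\int v_j\,dt$ is a Brownian motion under an equivalent measure $P_j$ with $H(Q|P_j)\le J/(2\beta)$. Let $G_j$ be the event that $\varphi$ holds and $\int_0^T\norm v^2dt<j$. Then $Q(G_j)\to1$ and $P_j(G_j)\le p_\beta(\varphi)$. Restricting relative entropy to $\{G_j,G_j^c\}$ gives
\[
\frac J{2\beta}\ge Q(G_j)\log\frac{Q(G_j)}{p_\beta(\varphi)}+Q(G_j^c)\log Q(G_j^c).
\]
Letting $j\to\infty$ completes the proof.
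\end{proof}

\begin{theorem}
\label{th_effort}
With the notation of Theorem \ref{th_prod}, $J_1(\varphi)\le-2\sum_i\kappa_i\log\bar p_i$. If all subsystems are symmetric, then
\[
J_1(\varphi)\le\sum_{i=1}^k\frac{J_{\beta_i}(\varphi^i)}{\beta_i-1}.
\]
In that case, in particular, $J_1(\varphi)\le\sum_iJ_2(\varphi^i)$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{pr_log} to Theorem \ref{th_prod}, and use $\kappa_i/\beta_i=1/(\beta_i-1)$.
\end{proof}

This bound does not come from adding the individually optimal inputs $v$, since a correction for one subsystem disturbs all the others. Finally, the variance margin and the exponent cannot both be removed.

\begin{theorem}
\label{th_counter}
There exist two symmetric subsystems (\ref{sys}) with specifications (\ref{spec}) such that
\[
p_1(\varphi^1\wedge\varphi^2)<p_1(\varphi^1)\,p_1(\varphi^2),
\]
and hence $J_1(\varphi^1\wedge\varphi^2)>J_1(\varphi^1)+J_1(\varphi^2)$. They have four modes, the first subsystem has one scalar input, and the second has no input.
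\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\section{Case Study on Power Systems}

In this section, we evaluate the bounds analytically in two scenarios. In both, $k$ asynchronous areas have their own storage inputs $u^i$ and are fed by common wind farms. The wind fluctuation is $w$, and $v$ is an idealized, unconstrained adjustment of the wind farm outputs.

\subsection{Scenario I}

Each area follows a linear model of the kind used in \cite{XZ}, with a loss of generation followed by a scheduled re-dispatch. Its specification bounds the frequency deviation, the rotor speed and the line flows. The generation loss makes the subsystem nonsymmetric.

Suppose that each area, considered alone at doubled wind variance, can meet its specification with probability $0.95$. Boole's inequality with risks of $0.05$ is vacuous for $k\ge20$. Theorems \ref{th_prod} and \ref{th_effort} give
\[
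p_1(\varphi)\ge0.81^k,\qquad J_1(\varphi)\le0.43\,k
\]
for every $k$ and every correlation between the areas.

\subsection{Scenario II}

We now consider regulation over a long horizon, with
\[
df_i=u^i\,dt+\sqrt\beta\,\Sigma^i_q\,dw,\qquad f_i(0)=0,\quad|u^i|\le\bar u,
\]
and $\varphi^i=\Box_{[0,T]}(|f_i|\le b)$. The rows $\Sigma^i_q$ have norm $\sigma$, and their directions may change with the mode. Put $s=2\sigma^2$ and $a=\bar u/s$, and assume $ab>1$. Let $\omega\in(0,a)$ solve $\tanh(\omega b)=\omega/a$, and let
\[
\Lambda=\frac s2(a^2-\omega^2)=\frac{\bar u^2}{2s\cosh^2(\omega b)}.
\]

The function $\chi(y)=e^{ay}(\cosh\omega y-\frac a\omega\sinh\omega y)$ decreases from $1$ to $0$ on $[0,b]$. It satisfies $\chi'(0)=0$ and $\frac s2\chi''-\bar u\chi'=-\Lambda\chi$. Take $\beta=2$ and $u^i=-\bar u\,\mathrm{sign}(f_i)$. Then $e^{\Lambda t}\chi(|f_i(t)|)$, stopped when $|f_i|=b$, is a martingale on $[0,T]$. Hence $p_2(\varphi^i)\ge e^{-\Lambda T}$, and
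\[
p_1(\varphi)\ge e^{-2k\Lambda T},\qquad J_1(\varphi)\le4k\Lambda T.
\]
The optimal effort for keeping all areas in their bands almost surely is thus at most $4\Lambda$ per area and per unit time.

\section{CONCLUSIONS}

We proved a product bound for the optimal satisfaction probabilities of decoupled switched linear subsystems with known switching times, separate inputs, convex MTL specifications and commonly observed noise. Its variance margin and exponent are independent of the size of the system, and the bound with neither of them is false. We do not know whether one of the two losses can be removed while the other remains a universal constant. It is also open whether the bound can be achieved when each input observes only its own subsystem.

\section*{APPENDIX}

\textbf{Proof of Theorem \ref{th_disc}}:\\
We use induction on $n$. For $n=0$ the two sides are equal. Let $n\ge1$, and assume the theorem for all convex problems of length $n-1$. For $\norm L\le1$ and $m\in\R^n$, define
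\[
F(L,m)=U(\Psi^{L,m})-\sum_i\kappa_iU\big(\psi_i^{\sqrt{\beta_i}L,\,m}\big).
\]
We must show $F(I,0)\le0$. Fix $\epsilon>0$ and let
\[
F_\epsilon(L,m)=F(L,m)-\epsilon\big(2\norm L_F^2+\norm m^2\big).
\]
By Proposition \ref{pr_basic}(b), $F_\epsilon$ is continuous and tends to $-\infty$ as $\norm m\to\infty$, uniformly in $L$. It therefore attains its maximum, at a point that we call $(L,m)$ from now on. Put
\[
\Phi=\Psi^{L,m},\qquad\phi_i=\psi_i^{\sqrt{\beta_i}L,\,m}.
\]
Let $C_i\preceq I$ be the covariance that Proposition \ref{pr_basic}(c) assigns to $\phi_i$.

\textit{Step 1: $C_i\succeq I/\beta_i$ for every $i$.} Fix a unit vector $\eta$, and let $R$ be causal with $RR^\top=I-h\eta\eta^\top$. Then $\norm{LR}\le1$ and $\norm{LR}_F\le\norm L_F$. Maximality gives $F(LR,m)\le F(L,m)$. On the other hand, (\ref{comp}) and Propositions \ref{pr_joint}(a) and \ref{pr_sub}(a) give
\begin{align*}
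&F(LR,m)-F(L,m)\\
&\quad=U(\Phi^{R,0})-U(\Phi)-\sum_i\kappa_i\big(U(\phi_i^{R,0})-U(\phi_i)\big)\\
&\quad\ge-\frac h2+\frac h2\sum_i\kappa_i\,\eta^\top(I-C_i)\eta-o(h).
\end{align*}
Dividing by $h$ and letting $h\downarrow0$, we obtain
\begin{equation}
\sum_i\kappa_i(I-C_i)\preceq I.
\label{key}
\end{equation}
Every term in (\ref{key}) is positive semidefinite. Hence $C_i\succeq(1-1/\kappa_i)I=I/\beta_i$.

\textit{Step 2: the first column $\ell=Le_1$ is zero.} Consider the random point
\[
L_h=LR_h,\qquad m_h=m+\sqrt h\,g\ell,
\]
which satisfies $\norm{L_h}\le1$. By (\ref{comp}),
\begin{align*}
\Psi^{L_h,m_h}&=\Phi^{R_h,\,\sqrt h\,ge_1},\\
\psi_i^{\sqrt{\beta_i}L_h,\,m_h}&=\phi_i^{R_h,\,\sqrt{h/\beta_i}\,ge_1}.
\end{align*}
We apply Proposition \ref{pr_joint}(b) to $\Phi$. By Step 1, we may apply Proposition \ref{pr_sub}(b) to each $\phi_i$. Together they give
\[
\E_gF(L_h,m_h)\ge F(L,m)-o(h).
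\]
Moreover, $\norm{L_h}_F^2=\norm L_F^2-h\norm\ell^2$ and $\E_g\norm{m_h}^2=\norm m^2+h\norm\ell^2$. Therefore
\[
\E_gF_\epsilon(L_h,m_h)\ge F_\epsilon(L,m)+\epsilon h\norm\ell^2-o(h).
\]
The left side is at most the maximum $F_\epsilon(L,m)$, so $\ell=0$.

\textit{Step 3: induction.} By Step 2, none of $\Phi,\phi_1,\dots,\phi_k$ depends on $\xi_1$. By Proposition \ref{pr_joint}(c), there are first inputs $v^i$ with $U(\phi_i)=U(\phi_i|_{v^i})$. Since the inputs are separate, $v=(v^1,\dots,v^k)$ is an admissible first input for $\Phi$. We apply Proposition \ref{pr_joint}(c) to $\Phi$, and then the induction hypothesis to the problems $\psi_i^{L,m}|_{v^i}$. This yields
\[
U(\Phi)\le U(\Phi|_v)\le\sum_i\kappa_iU(\phi_i|_{v^i})=\sum_i\kappa_iU(\phi_i).
\]
Thus $F(L,m)\le0$, and
\[
F(I,0)-2\epsilon n=F_\epsilon(I,0)\le F_\epsilon(L,m)\le0.
\]
Letting $\epsilon\downarrow0$ completes the proof.

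\medskip
\textbf{Proof of Theorem \ref{th_prod}}:\\
Put $\Pi=\prod_i\bar p_i^{\,\kappa_i}$.

\textit{Step 1: penalties.} Let $\mathcal W$ be the space of continuous paths $y:[0,T]\to\R^d$ with $y(0)=0$, with the uniform norm. Let $\mathcal L^i=L^2([0,T];\mathcal V^i)$, which is compact and metrizable in the weak topology. Since $\Sigma^i_{q(t)}$ is piecewise constant, (\ref{sys}) has a pathwise solution $X^i[y,u^i]$ when $\sqrt\beta\,w$ is replaced by any $y\in\mathcal W$. This solution is an affine Lipschitz function of $(y,u^i)$. Define
\[
\rho_i(y,u^i)=\sum_\nu\int_{\tau_\nu}^T\!\big(a_\nu^\top X^i[y,u^i]+c_\nu^\top u^i-b_\nu\big)_+dt.
\]
The function $\rho_i$ is convex and Lipschitz. It is therefore also lower semicontinuous when $\mathcal L^i$ has the weak topology. It vanishes exactly when the predicates of $\varphi^i$ hold at almost all required times. For a symmetric subsystem it is even.

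\textit{Step 2: discretization.} Divide $[0,T]$ into $N$ equal cells, and let $n=Nd$. For $\xi\in\R^n$, let $y[\xi]$ be the piecewise linear path whose increment on cell $l$ is $\sqrt{T/N}$ times the $l$-th block of $d$ coordinates of $\xi$.

We use inputs that are constant on cells. On the first cell the input is a fixed point of $\mathcal V^i$, taken to be zero for a symmetric subsystem. The input on cell $l+1$ is chosen after coordinate $ld$. At the other coordinates we set $\mathcal U_j=\{0\}$. For an integer $M\ge1$, the function
\[
\psi_i(\xi,u^i)=M\rho_i(y[\xi],u^i)
\]
is a convex problem of length $n$, and it is symmetric if subsystem $i$ is. Let $Z_{i,N}$ be the value at $\theta=0$ of $Z$ for the problem $\psi_i^{\sqrt{\beta_i}I,0}$.

Take any controller for subsystem $i$ at level $\beta_i$. Let $\xi$ be the normalized increments of its Brownian motion. Let $u_N$ on cell $l+1$ be the average of its input $u$ over cell $l$. Pathwise, $y[\xi]\to w$ uniformly and $u_N\to u$ in $L^2$ as $N\to\infty$. The value of $u_N$ on a cell is known when that cell begins, so backward induction in (\ref{dp}) gives
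\[
Z_{i,N}\ge\E\,e^{-M\rho_i(\sqrt{\beta_i}\,y[\xi],\,u_N)}.
\]
By bounded convergence, the right side tends to a number that is at least the satisfaction probability of the controller. Hence $\liminf_NZ_{i,N}\ge p_{\beta_i}(\varphi^i)$. Theorem \ref{th_disc} and Proposition \ref{pr_basic}(a) now give
\[
\liminf_{N\to\infty}Z_\Psi(0)\ge\liminf_{N\to\infty}e^{-U(\Psi)}\ge\Pi.
\]

Put $\rho=\sum_i\rho_i$. Since $\kappa_i\ge1$, we have $\Psi\ge M\rho(y[\xi],u)$. Replacing $y[\xi]$ by $w$ changes $\E\,e^{-M\rho}$ by an amount that tends to zero as $N\to\infty$, uniformly over policies, because $\rho$ is Lipschitz. So for every $M$ there is a joint controller $u_M$ with
\begin{equation}
\E\,e^{-M\rho(w,u_M)}\ge\Pi-1/M.
\label{soft}
\end{equation}

\textit{Step 3: passage to the limit.} The laws of $(w,u_M)$ on $\mathcal W\times\prod_i\mathcal L^i$, with the weak topologies on the $\mathcal L^i$, are tight. Let $(w,u)$ be a subsequential limit in law. For each $t$, the increments of $w$ after $t$ are independent of $(w(s),\int_0^su)_{s\le t}$, since independence is preserved under convergence in law. Thus $w$ is a Brownian motion of the filtration generated by these processes. The left derivative of $\int_0^tu$, given a fixed admissible value where it does not exist, is a progressive version of $u$. So the limit is a controller.

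For fixed $M_0$, the function $e^{-M_0\rho}$ is bounded and upper semicontinuous. By (\ref{soft}) and the portmanteau theorem, $\E\,e^{-M_0\rho(w,u)}\ge\Pi$. Letting $M_0\to\infty$ gives $P\{\rho(w,u)=0\}\ge\Pi$.

\textit{Step 4: all times.} Let $\mathcal V^i(t)$ be the compact convex set of inputs in $\mathcal V^i$ that satisfy, at the state $x^i(t)$, all predicates with $\tau_\nu\le t$. Replace $u^i(t)$ by its projection onto $\mathcal V^i(t)$ whenever this set is nonempty. The new input is progressive. On $\{\rho=0\}$ it agrees with the old one at almost all times, so the state is unchanged there.

On this event $\mathcal V^i(t)$ is nonempty for every $t$. Indeed, approach $t$ from the right, or from the left if $t=T$, through times at which the same predicates are required and hold. Then use the continuity of $x^i$ and the compactness of $\mathcal V^i$. Hence the new controller satisfies $\varphi$ on $\{\rho=0\}$.

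\medskip
\textbf{Proof of Theorem \ref{th_counter}}:\\
Let $x$ and $z$ be independent standard Gaussian variables. A decision $v\in[-1,1]$ is made after $x$ and before $z$. Put $y=z-x$ and $s=z+x$, and write
\[
\mathcal N[f]=\E_x\max_{|v|\le1}\E_z\,f(x,v,z).
\]
We first construct even convex functions $\psi_1,\psi_2\ge0$ such that
\begin{equation}
\mathcal N[e^{-\psi_1-\psi_2}]<\mathcal N[e^{-\psi_1}]\,\mathcal N[e^{-\psi_2}].
\label{fail}
\end{equation}

\textit{Step 1: the first problem.} For a small $\delta>0$, let
\[
e^{-\psi_1(v,y)}=e^{-y^2/2}\big(1-\delta v^2-2e\delta\,v\sin2y\big).
\]
Uniformly for $|v|\le1$, the second derivatives of $\psi_1$ are
\[
\partial_{vv}=2\delta+O(\delta^2),\quad\partial_{vy}=O(\delta),\quad\partial_{yy}=1+O(\delta).
\]
We fix $\delta$ so small that $\psi_1$ is finite and convex. It is even and vanishes at the origin, so it is nonnegative.

Let $P_0$ be the Gaussian law of $(x,z)$ reweighted by $e^{-y^2/2}$ and normalized. Under $P_0$, the law of $y$ given $x$ is $N(-x/2,1/2)$. Thus $\E_0[\sin2y\,|\,x]=-e^{-1}\sin x$. The optimal decision maximizes $1-\delta v^2+2\delta v\sin x$, so it is unique and equals $v=\sin x$.

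Under $P_0$, the variables $s\sim N(0,2)$ and $y\sim N(0,2/3)$ are independent. Substituting $x=(s-y)/2$, we compute
\begin{align*}
r(s)&:=\E_0\big[1-\delta\sin^2x-2e\delta\sin x\sin2y\,\big|\,s\big]\\
&=1-\tfrac\delta2+\tfrac\delta2e^{-1/3}\cos s+\delta\big(e^{1/4}-e^{-13/12}\big)\cos\tfrac s2.
\end{align*}
The function $r$ is even, has period $4\pi$, and satisfies $r(0)>\E\,r(s)$.

\textit{Step 2: the second problem.} Let $G(s)=(|s|-t)_+$ with $t=4\pi j$. Reweight the law of $s$ by $G$ and normalize. As the integer $j$ tends to infinity, $|s|-t$ tends to zero in probability under this law. Hence $\E[rG]/\E\,G\to r(0)$. We fix $j$ with
\begin{equation}
\E[rG]/\E\,r>\E\,G,
\label{tail}
\end{equation}
and set $\psi_2=\epsilon G(s)$.

For each $x$ the maximizer at $\epsilon=0$ is unique and the decision set is compact. So the right derivative in $\epsilon$ of the maximum equals the derivative at that maximizer. The difference quotients are dominated by $\E_zG$, which is integrable. At $\epsilon=0+$ we therefore have
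\begin{align*}
\tfrac d{d\epsilon}\log\mathcal N[e^{-\psi_1-\epsilon G}]&=-\E[rG]/\E\,r,\\
\tfrac d{d\epsilon}\log\mathcal N[e^{-\epsilon G}]&=-\E\,G.
\end{align*}
The two sides of (\ref{fail}) are equal at $\epsilon=0$. By (\ref{tail}), inequality (\ref{fail}) holds for a sufficiently small $\epsilon>0$, which we fix.

\textit{Step 3: linear predicates.} Choose even functions $\psi_{i,M}\ge0$, each a maximum of finitely many affine functions, that converge locally uniformly to $\psi_i$ as $M\to\infty$. We take $\psi_{2,M}=\psi_2$. Then
\[
f_{i,M}=(1-\psi_{i,M}/M)_+^M
\]
lies in $[0,1]$ and converges locally uniformly to $e^{-\psi_i}$. The functional $\mathcal N$ is continuous under such convergence. So for some fixed $M$,
\begin{equation}
\mathcal N[f_{1,M}f_{2,M}]<\mathcal N[f_{1,M}]\,\mathcal N[f_{2,M}].
\label{fail2}
\end{equation}

Let $\zeta^1,\zeta^2$ be further independent standard Gaussian vectors in $\R^M$, revealed together with $z$. For $\alpha>0$, let $K_i$ be the event
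\[
|\zeta^i_l|\le\alpha(1-\psi_{i,M}/M),\qquad l=1,\dots,M.
\]
It is described by a finite symmetric family of linear inequalities. Given $(x,v,z)$, the events $K_1$ and $K_2$ are independent. As $\alpha\downarrow0$, uniformly in $(x,v,z)$,
\[
P(K_i\,|\,x,v,z)=\big(\alpha\sqrt{2/\pi}\big)^M\big(f_{i,M}+o(1)\big).
\]
By (\ref{fail2}), for small $\alpha$ the optimal probability of $K_1\cap K_2$ is less than the product of the optimal probabilities of $K_1$ and $K_2$.

\textit{Step 4: realization.} Take $T=4$, four modes of unit duration, zero initial states, and $A^i_q=0$, $r^i_q=0$. Let $\mathcal V^1=[-1,1]$ and $\mathcal V^2=\{0\}$. In the first mode, both subsystems integrate one component of $w$ to form $x$. In the second, subsystem $1$ integrates its input to form $v$. In the third, subsystem $i$ integrates components of $w$ to form $z$ and $\zeta^i$. In the fourth, all states are constant.

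Let $\varphi^i$ require the inequalities of $K_i$ throughout $[3,4]$. Under any controller, $v\in[-1,1]$ is determined by time $2$, and $(z,\zeta^1,\zeta^2)$ is independent of the history up to that time. Conversely, every Borel decision $v(x)\in[-1,1]$ can be realized. So the three optimal satisfaction probabilities are those of Step 3. The inequality for $J_1$ follows from Proposition \ref{pr_log}.

\end{document}
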